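\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\bv}{\mathbf b}
\newcommand{\gv}{\mathbf g}
\newcommand{\hv}{\mathbf h}
\newcommand{\rv}{\mathbf r}
\newcommand{\cv}{\mathbf c}
\newcommand{\xv}{\mathbf x}
\newcommand{\ev}{\mathbf e}
\newcommand{\PP}{{\cal P}_{m,n}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\eps}{\varepsilon}

\title{Convergence of the Bolla--Elbanna iteration\\
via harmonic and arithmetic means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

We give a short proof of the theorem of Bolla and Elbanna that their
alternating iteration converges to the maximum likelihood estimate of the
$\beta$-$\gamma$ (Rasch) model for bipartite graphs. When the iterates are
measured against a solution of the likelihood equations, each step only forms
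weighted means. Since a harmonic mean never exceeds the arithmetic one, two
linear inequalities follow, and they give convergence and uniqueness together.
The same inequalities yield a geometric rate that does not depend on the
starting point. We also prove the existence criterion for the estimate, and
that some coordinate tends to infinity when the criterion fails.

\section{Introduction}\label{intro}

In the Rasch model~\cite{Rasch}, the log-odds of each entry of a binary table
is the sum of a row parameter and a column parameter. Bolla and
Elbanna~\cite{BE} use it, under the name \textit{$\beta$-$\gamma$ model}, for
the edges between two clusters of a graph. In the inner cycle of their EM
algorithm, they compute its maximum likelihood (ML) estimate by updating the
row and column parameters in turn. Their main theorem
\cite[Section~2.2]{BE} says that this iteration converges to the estimate,
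which is unique up to scaling, whenever the margins lie in the relative
interior of the polytope of bipartite degree sequences. Building
on~\cite{Csiszar}, they argue that the iteration is a weak contraction, and
most of their work goes into the cases of equality. The existence of the
estimate is quoted from~\cite{Rinaldo}; see also~\cite{Fischer,Barvinok}.

Three other methods are available for iterations of this kind. The first is
likelihood ascent. The row update of~\cite{BE} is Zermelo's update for paired
comparisons~\cite{Zermelo}, and the column update is the same with wins and
losses exchanged. In~\cite{Hunter}, the author proves the convergence of the
normalized Zermelo iterates from a minorization of the likelihood, compactness,
strict concavity, and a theorem on limit points. A shorter ascent argument is
given in~\cite{Newman}, and rates are studied in~\cite{Vojnovic,Han}. The
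second method estimates products of Jacobian matrices. In~\cite{Chatterjee},
the authors apply it to undirected graphs, with a rate depending on the starting
point. The third is the theory of order-preserving homogeneous
maps~\cite{Solow,LN}. After inverting the column parameters, one could deduce
convergence from a general theorem of Jiang~\cite{Jiang}, which
Lins~\cite[Theorem~3.2]{Lins} extends by studying isometries of limit sets.

Here we observe that, in suitable variables, the iteration is composed of
harmonic and arithmetic means \textit{with fixed weights}. It is therefore
bounded by linear averaging, and its convergence can be read off from one
monotone sequence. No cases of equality, subsequences, derivatives or
normalization enter this argument, and uniqueness is a consequence of it.

The tools applied after this observation are old. Extreme ratios to a fixed
point are followed in~\cite{Solow}, and also in~\cite{Csiszar,BE}. The estimate
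for the maximum under averaging is the classical one for Markov chains; see
\cite[Lemma~9]{Brossard}, in a study of iterative proportional fitting. That an
averaging \textit{inequality} is enough to force a common limit is known
from the theory of consensus~\cite[Theorem~2]{Proskurnikov}. None of the cited
results is assumed below.

Section~\ref{blocks} introduces the model and states the theorem, which is
proved in Section~\ref{conv}. Section~\ref{appl}, not needed for the theorem,
derives the rate. Section~\ref{conc} compares the proof with the original one.

\section{The building blocks}\label{blocks}

\subsection{The $\beta$-$\gamma$ model and its ML estimate}\label{model}

Throughout, $i$ runs over $1,\dots,m$ and $j$ over $1,\dots,n$. The entries
$A_{ij}$ of a random binary table are independent, and $A_{ij}=1$ with
probability $b_ig_j/(1+b_ig_j)$, where $b_i=e^{\beta_i}$ and
$g_j=e^{\gamma_j}$. The parameter vectors $(\kappa\bv,\gv/\kappa)$,
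$\kappa>0$, define the same distribution and are called \textit{equivalent}.
A table with row-sums $r_i$ and column-sums $c_j$, its \textit{margins}, has
the log-likelihood
$$
 \ell=\sum_i r_i\beta_i+\sum_j c_j\gamma_j
      -\sum_{i,j}\ln\bigl(1+e^{\beta_i+\gamma_j}\bigr).
$$
Its stationary points are given by the \textit{likelihood equations}
\begin{equation}\label{like}
 r_i=\sum_j\frac{b_ig_j}{1+b_ig_j},\qquad
 c_j=\sum_i\frac{b_ig_j}{1+b_ig_j}.
\end{equation}
By a solution we always mean a positive one. The margins need not be integers
in what follows.

The \textit{polytope of bipartite degree sequences} $\PP$ is the convex hull
of the margins $(\rv,\cv)$ of all binary $m\times n$ tables. It is the image
of the cube $[0,1]^{m\times n}$ under the linear map that takes margins, and
its relative interior $\ri(\PP)$ is the image of the open cube. Indeed, one
inclusion holds because a linear map is open onto its range. For the other, a
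point of $\ri(\PP)$ is a convex combination, with positive weights, of a point
of $\PP$ and the margins of the all-$\frac12$ matrix.

We recall the standard argument (cf.~\cite{Barvinok,Rinaldo}) for the existence
of the estimate. If \eqref{like} has a solution, then $(\rv,\cv)$ are the
margins of a matrix with entries in $(0,1)$, so $(\rv,\cv)\in\ri(\PP)$.
Conversely, let $(\rv,\cv)$ be the margins of a matrix with entries
$z_{ij}\in(0,1)$. With $\theta_{ij}=\beta_i+\gamma_j$,
$$
 \ell=\sum_{i,j}\bigl[z_{ij}\theta_{ij}-\ln(1+e^{\theta_{ij}})\bigr]
 \le-\sum_{i,j}\min\{z_{ij},1-z_{ij}\}\,|\theta_{ij}| .
$$
Thus $\ell$ is a continuous function on the linear space of the matrices
$(\beta_i+\gamma_j)$, and it tends to $-\infty$ at infinity. It attains its
maximum, and every maximizer solves~\eqref{like}.

\subsection{The iteration}\label{alg}

The algorithm of~\cite{BE} starts from arbitrary positive vectors
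$\bv^{(0)},\gv^{(0)}$. Writing unprimed letters for the values at time $t$
and primed letters for those at time $t+1$, it reads
$$
 \text{I.}\quad b_i'=\frac{r_i}{\sum_j\bigl(1/g_j+b_i\bigr)^{-1}},
 \qquad\qquad
 \text{II.}\quad g_j'=\frac{c_j}{\sum_i\bigl(1/b_i'+g_j\bigr)^{-1}}.
$$
Its fixed points are exactly the solutions of~\eqref{like}. A zero margin
sends the corresponding $\beta_i$ or $\gamma_j$ to $-\infty$ in the first
round, so only positive margins need discussion.

\medskip\noindent
\textbf{Theorem} (Bolla and Elbanna~\cite{BE}).
{\itshape Let $(\rv,\cv)\in\PP$ have positive coordinates.
\begin{itemize}
\item[(a)] If $(\rv,\cv)\in\ri(\PP)$, then the solutions of~\eqref{like} form
exactly one equivalence class, and they are the ML estimates. From every
positive starting point, $(\bv^{(t)},\gv^{(t)})$ converges to a member of this
class.
\item[(b)] Otherwise, \eqref{like} has no solution, and from every positive
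starting point at least one coordinate of $(\bv^{(t)},\gv^{(t)})$ tends to
infinity.
\end{itemize}}

\section{Convergence of the iteration}\label{conv}

\subsection{Margins in the relative interior}\label{inner}

To prove (a), fix an ML estimate $(\hat\bv,\hat\gv)$, which exists by
Subsection~\ref{model}, and put
$$
 p_{ij}=\frac{\hat b_i\hat g_j}{1+\hat b_i\hat g_j},\qquad
 q_{ij}=1-p_{ij},\qquad
 \eps=\min_{i,j}p_{ij}q_{ij}\in(0,\tfrac14].
$$
By~\eqref{like}, $\sum_jp_{ij}=r_i\le n$ and $\sum_ip_{ij}=c_j\le m$. We
follow the $m+n$ ratios
$$
 u_i=b_i/\hat b_i,\qquad v_j=\hat g_j/g_j,
$$
and denote the largest of them at time $t$ by $M=M_t$. Substituting
$b_i=u_i\hat b_i$, $g_j=\hat g_j/v_j$ and $\hat b_i\hat g_j=p_{ij}/q_{ij}$
into the iteration gives
\begin{equation}\label{means}
 \frac1{u_i'}=\sum_j\frac{p_{ij}}{r_i}\cdot\frac1{p_{ij}u_i+q_{ij}v_j},
 \qquad
 v_j'=\sum_i\frac{p_{ij}}{c_j}\cdot\frac1{p_{ij}/v_j+q_{ij}/u_i'} .
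\end{equation}
In each step we bound a harmonic mean by the arithmetic mean with the same
weights.
\begin{itemize}
\item \textit{Step I.} The ratio $u_i'$ is a harmonic mean of arithmetic means
of $u_i$ and $v_j$. Hence
\begin{equation}\label{one}
 M-u_i'\ge\sum_j\frac{p_{ij}}{r_i}\bigl[p_{ij}(M-u_i)+q_{ij}(M-v_j)\bigr]
 \ge\frac\eps n\sum_j(M-v_j)\ge0 .
\end{equation}
\item \textit{Step II.} The ratio $v_j'$ is an arithmetic mean of harmonic
means of $v_j$ and $u_i'$. Hence
\begin{equation}\label{two}
 M-v_j'\ge\sum_i\frac{p_{ij}}{c_j}\bigl[p_{ij}(M-v_j)+q_{ij}(M-u_i')\bigr]
 \ge\frac\eps m\sum_i(M-u_i') .
\end{equation}
\end{itemize}
Since $M_{t+1}$ is one of the $u_i'$ or $v_j'$, and $\eps<1$, these give
\begin{equation}\label{drop}
 M_t-M_{t+1}\ge\frac{\eps^2}{n}\sum_j\bigl(M_t-v_j^{(t)}\bigr)\ge0 .
\end{equation}
Taking means never produces a number below the smallest initial ratio, so
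$M_t$ decreases to a limit $\kappa>0$. The left side of~\eqref{drop} then tends
to $0$, whence $v_j^{(t)}\to\kappa$ for every $j$. Now the left side
of~\eqref{two} tends to $0$, whence $u_i^{(t)}\to\kappa$ for every $i$. That is,
$$
 (\bv^{(t)},\gv^{(t)})\to(\kappa\hat\bv,\hat\gv/\kappa).
$$
Started at any solution of~\eqref{like}, the sequence is constant, so that
solution is equivalent to $(\hat\bv,\hat\gv)$. As equivalent vectors have the
same likelihood, (a) is proved. \hfill$\square$

\subsection{Margins on the boundary}\label{boundary}

In case (b), there is no solution by Subsection~\ref{model}. We compare the
iterates with a fixed point having some zero coordinates instead, a familiar
device in nonlinear Perron--Frobenius theory~\cite{LN}. Put $h_j=1/g_j$ and
$\xv=(\bv,\hv)$. One round of the iteration is the map $F:\xv\mapsto\xv'$
given by
\begin{equation}\label{F}
 b_i'=r_i\Bigl(\sum_j\frac1{b_i+h_j}\Bigr)^{-1},\qquad
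 h_j'=\frac1{c_j}\sum_i\Bigl(\frac1{b_i'}+\frac1{h_j}\Bigr)^{-1}.
\end{equation}
With $1/0=\infty$ and $1/\infty=0$, it is defined on $[0,\infty)^{m+n}$ and is
jointly continuous in $\xv$ and the positive margins. It preserves the
coordinatewise order, and $F(\lambda\xv)=\lambda F(\xv)$ for $\lambda>0$.

Approximate $(\rv,\cv)$ by points of $\ri(\PP)$. The corresponding maps have
positive fixed points, which we scale to have largest coordinate $1$. A limit
point of these is a nonzero fixed point $\xv^*=(\bv^*,\hv^*)$ of $F$.
By~\eqref{F}, $\bv^*=0$ would imply $\hv^*=0$, so some $b_i^*$ is positive. If
all the $h_j^*$ were positive, so would be all the $b_i^*$, and \eqref{like}
would have a solution. So $h_k^*=0$ for some $k$.

Let $\lambda_t>0$ be the largest number with $\xv^{(t)}\ge\lambda_t\xv^*$.
Applying $F$ shows that $\lambda_{t+1}\ge\lambda_t$. If $\lambda_t\to\infty$,
then $b_i^{(t)}\to\infty$ whenever $b_i^*>0$, and we are done.

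Otherwise, $\lambda_t$ increases to a finite $\lambda$. Fix $\delta>0$, and
let $\ev$ be the unit vector of the coordinate $h_k$. Replacing $\lambda\xv^*$
by $\lambda\xv^*+\delta\ev$ in~\eqref{F} strictly increases every positive
$b_i'$, and through them every positive $h_j'$. By continuity, for all large
$t$, the vector $F(\lambda_t\xv^*+\delta\ev)$ strictly exceeds $\lambda\xv^*$
in each coordinate where $\xv^*$ is positive. For such $t$ we must have
$h_k^{(t)}<\delta$, or else $\xv^{(t)}\ge\lambda_t\xv^*+\delta\ev$ would give
$\lambda_{t+1}>\lambda$. Thus $h_k^{(t)}\to0$, that is, $g_k^{(t)}\to\infty$,
and (b) is proved. \hfill$\square$

\section{Application to the speed of convergence}\label{appl}

We return to case (a). Let $\mu_t$ be the smallest of the ratios at time $t$.
Passing to reciprocals in~\eqref{means} exchanges harmonic and arithmetic
means and keeps the weights. So \eqref{one}--\eqref{drop} also hold for the
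numbers $1/u_i$, $1/v_j$, whose maximum is $1/\mu_t$. The two versions
of~\eqref{drop} are
$$
 M_{t+1}\le(1-\eps^2)M_t+\frac{\eps^2}n\sum_jv_j,\qquad
 \frac1{\mu_{t+1}}\le\frac{1-\eps^2}{\mu_t}+\frac{\eps^2}n\sum_j\frac1{v_j}.
$$
Put $\rho_t=\sqrt{M_t/\mu_t}$ and $s=\sqrt{M_t\mu_t}$. Of the numbers $v_j/s$
and $s/v_j$, one is at most $1$ and the other at most $\rho_t$. Therefore
$$
 2\rho_{t+1}\le\frac{M_{t+1}}s+\frac s{\mu_{t+1}}
 \le2(1-\eps^2)\rho_t+\eps^2(\rho_t+1),
$$
that is, $\rho_{t+1}-1\le(1-\eps^2/2)(\rho_t-1)$. The interval $[\mu_t,M_t]$
contains both the current ratios and their limit $\kappa$, and its logarithmic
length is $2\ln\rho_t\le2(\rho_t-1)$. Consequently, each $\beta_i^{(t)}$ and
each $\gamma_j^{(t)}$ differs from its limit by at most
$$
 2(\rho_0-1)\Bigl(1-\frac{\eps^2}2\Bigr)^t .
$$
The factor $1-\eps^2/2$ depends only on how close the fitted probabilities
come to $0$ or $1$. Neither the starting point nor the size of the table
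appears in it.

\section{Conclusions}\label{conc}

The convergence theorem of~\cite{BE} reduces to the
identities~\eqref{means} and the inequality between harmonic and arithmetic
means. These identities also show why the contraction approach is delicate.
The distance from $(\hat\bv,\hat\gv)$ used in~\cite{BE} is
$\ln\max\{M_t,1/\mu_t\}$. If $m\ge2$, $u_1=1$, and all other ratios equal $2$,
then $u_2'=2$. So this distance need not decrease strictly in one round, even
outside the class of the estimate. Inequality~\eqref{drop} avoids the question,
since its use requires no strict decrease.

We have treated the inner cycle of the algorithm, which is the subject of the
theorem. We make no claim about the outer cycle, for which \cite{BE} appeals
to general EM theory, or about the informal remark made there on the remaining
coordinates in the boundary case.

\begin{thebibliography}{99}

\bibitem{Rasch} G. Rasch, \textit{Probabilistic Models for Some Intelligence
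and Attainment Tests}, Danish Institute for Educational Research, Copenhagen,
1960.

\bibitem{BE} M. Bolla and A. Elbanna, Estimating parameters of a multipartite
loglinear graph model via the EM algorithm, arXiv:1411.7934 (2014).

\bibitem{Csiszar} V. Csisz\'ar, P. Hussami, J. Koml\'os, T. F. M\'ori,
L. Rejt\H o and G. Tusn\'ady, When the degree sequence is a sufficient
statistic, \textit{Acta Math. Hungar.} \textbf{134} (2012), 45--53.

\bibitem{Rinaldo} A. Rinaldo, S. Petrovi\'c and S. E. Fienberg, Maximum
likelihood estimation in the $\beta$-model, \textit{Ann. Statist.} \textbf{41}
(2013), 1085--1110.

\bibitem{Fischer} G. H. Fischer, On the existence and uniqueness of
maximum-likelihood estimates in the Rasch model, \textit{Psychometrika}
\textbf{46} (1981), 59--77.

\bibitem{Barvinok} A. Barvinok, On the number of matrices and a random matrix
with prescribed row and column sums and 0-1 entries, \textit{Adv. Math.}
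\textbf{224} (2010), 316--339.

\bibitem{Zermelo} E. Zermelo, Die Berechnung der Turnier-Ergebnisse als ein
Maximumproblem der Wahrscheinlichkeitsrechnung, \textit{Math. Z.} \textbf{29}
(1929), 436--460.

\bibitem{Hunter} D. R. Hunter, MM algorithms for generalized Bradley--Terry
models, \textit{Ann. Statist.} \textbf{32} (2004), 384--406.

\bibitem{Newman} M. E. J. Newman, Efficient computation of rankings from
pairwise comparisons, \textit{J. Mach. Learn. Res.} \textbf{24} (2023), 1--25.

\bibitem{Vojnovic} M. Vojnovic, S.-Y. Yun and K. Zhou, Accelerated MM
algorithms for ranking scores inference from comparison data,
arXiv:1901.00150 (2019).

\bibitem{Han} R. Han, D. Lu and Y. Xu, Convergence analysis of a family of
Zermelo-type iterations for the Bradley--Terry model, arXiv:2607.22221 (2026).

\bibitem{Chatterjee} S. Chatterjee, P. Diaconis and A. Sly, Random graphs with
a given degree sequence, \textit{Ann. Appl. Probab.} \textbf{21} (2011),
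1400--1435.

\bibitem{Solow} R. M. Solow and P. A. Samuelson, Balanced growth under
constant returns to scale, \textit{Econometrica} \textbf{21} (1953), 412--424.

\bibitem{LN} B. Lemmens and R. Nussbaum, \textit{Nonlinear Perron--Frobenius
Theory}, Cambridge University Press, 2012.

\bibitem{Jiang} J. F. Jiang, Sublinear discrete-time order-preserving
dynamical systems, \textit{Math. Proc. Cambridge Philos. Soc.} \textbf{119}
(1996), 561--574.

\bibitem{Lins} B. Lins, Convergence of iterates in nonlinear Perron--Frobenius
theory, arXiv:2207.14098 (2022).

\bibitem{Brossard} J. Brossard and C. Leuridan, Iterated proportional fitting
procedure and infinite products of stochastic matrices, arXiv:1606.09126
(2016).

\bibitem{Proskurnikov} A. V. Proskurnikov, G. Calafiore and M. Cao, Recurrent
averaging inequalities in multi-agent control and social dynamics modeling,
arXiv:1910.14465 (2019).

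\end{thebibliography}

\end{document}
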